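\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\fA}{\mathfrak A}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\title[Controllability of neutral network systems]{Neutral network systems:
a short proof of the frequency criteria and a corrected rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the neutral boundary control systems of El Gantouh and Hadd. The
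delay-free part is a regular linear system with admissible feedback, and the
delay kernels on $[-r,0]$ have bounded variation and no mass at zero. One
contraction and one Laplace transform give well-posedness and frequency
criteria for approximate controllability, the frequencies being taken in a
right half-plane. For controls in $\C^n$, their rank condition is sufficient
for approximate controllability of the history but, contrary to their main
theorem, not necessary. We prove that it is necessary and sufficient for
histories of length greater than $(2n+1)r$.
\end{abstract}

\maketitle

\section{Introduction}

This note is about flows with memory on a finite graph, governed by
\begin{equation}\label{net}
\begin{cases}
\partial_t\varrho=c(x)\partial_x\varrho+q(x)\varrho+Lz_t,& x\in(0,1),\ t\ge0,\\
\varrho(t,1)=W\varrho(t,0)+Kv(t),& t\ge0,\\
\varrho(t)=z(t)-Dz_t-K_0u(t)-K_1u_t,& t\ge0.
\end{cases}
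\end{equation}
The $m$ components of $z(t,x)$ are the densities along the edges, the matrix
$W$ redistributes mass at the vertices, and $u,v$ are controls. The operators
$D,L,K_1$ act on the histories $z_t(\theta)=z(t+\theta)$ and
$u_t(\theta)=u(t+\theta)$, $\theta\in[-r,0]$.

El Gantouh and Hadd \cite{EH} place \eqref{net} in the abstract class
\eqref{sys} below. They state a generation theorem (their Theorem 3.1),
frequency criteria for approximate controllability (Theorems 4.1 and 4.2), and
a rank condition for finite-dimensional controls (Theorem 4.3), which they
present as the main result. Their argument builds a regular linear system on a
product of three spaces and closes a feedback loop there. It then adds a
Miyadera--Voigt perturbation, computes a $3\times3$ resolvent matrix, and refers
to earlier work for the duality step. We know of no other proof in this
generality.

The ideas we use instead are classical. Neutral equations on product spaces were
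studied by Burns, Herdman and Stech \cite{BHS} and by Salamon \cite{Sal}, and
$L^p$ bounds for delay terms in Banach spaces appear in \cite{HIR}. Engel,
Kramar Fijav\v z, Kl\"oss, Nagel and Sikolya \cite{EKKNS} describe the closed
reachable space of a boundary control system as a span of stationary solutions;
see also \cite[Proposition 2.9]{EK}. Our Theorem~\ref{freq} has the same form.
Surjectivity of the transfer matrix is the reproducibility condition of Brockett
and Mesarovi\'c \cite{BM}. Writing a transfer function as a quotient of
transforms of compactly supported distributions is the method of Yamamoto
\cite{Yam}, recently applied to difference equations in \cite{CFMS}. For
finite-dimensional retarded systems, a criterion for histories of length $r$ is
due to Manitius \cite{Man}.

We solve the equation for $z$ by a contraction in a weighted $L^p$ space and take
the Laplace transform of the solution. None of the product-space constructions
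above is needed, and no result of \cite{EH} is used. From systems theory we
quote only the standard treatment of the equation \emph{without} delays, on
which \cite{EH} also relies.

Some assertions of \cite{EH} are false as printed, so we say exactly what is
proved. The hypotheses are those of \cite{EH}, namely (A1)--(A3) and kernels of
bounded variation with no mass at zero, except that we need no reflexivity.
\begin{enumerate}
\item We prove generation, the equivalence in \cite[Theorem 4.1]{EH}, and its two
corollaries. The quantifier over the frequency $\mu$ is ambiguous in \cite{EH}.
We require annihilation for all $\mu$ in a right half-plane, or in the component
of admissible frequencies containing it. Other components cannot be allowed
(Example~\ref{comp}). The closing sentence of that theorem, on the existence of
a control time, is false (Example~\ref{chain}).
\item With the same convention, we prove the criterion of
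\cite[Theorem 4.2]{EH} for approximate controllability of the value $z(t)$. The
proof in \cite{EH} claims it for the history $z_t$, for which it is false
(Example~\ref{double}).
\item We prove that the rank condition of \cite[Theorem 4.3]{EH} is sufficient,
even if it holds at just one frequency. It is not necessary
(Example~\ref{chain}), so that theorem cannot be proved as stated. For controls
in $\C^n$ we show that the equivalence does hold for histories of length
$h>(2n+1)r$.
\end{enumerate}

Section~\ref{s2} recalls the delay-free theory. Section~\ref{s3} treats
well-posedness and Section~\ref{s4} controllability. Section~\ref{s5} returns to
networks.

\section{Background on boundary control systems}\label{s2}

Let $X,\partial X,U$ be complex Banach spaces and $1<p<\infty$. Let $A_m$ be a
closed operator in $X$ whose domain $Z$ carries the graph norm, and let
$G,M\in\mathcal L(Z,\partial X)$. We assume throughout:
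\begin{itemize}
\item[\textbf{(A1)}] $A=A_m|_{\ker G}$ generates a $C_0$-semigroup on $X$.
\item[\textbf{(A2)}] $G$ is onto.
\end{itemize}
For $\mu\in\rho(A)$ put $D_\mu=(G|_{\ker(\mu-A_m)})^{-1}$ and
$B=(\mu-A_{-1})D_\mu$, where the subscript $-1$ denotes extrapolation. The last
assumption is:
\begin{itemize}
\item[\textbf{(A3)}] $(A,B,M|_{\dom A})$ is an $L^p$-well-posed regular system
with feedthrough zero, and the identity is an admissible feedback. The latter
means that $I-\mathbb F_\tau$ is invertible on $L^p([0,\tau],\partial X)$ for
some $\tau>0$, where $\mathbb F_\tau$ is the input-output map
$G\varrho\mapsto M\varrho$ of $\dot\varrho=A_m\varrho$, $\varrho(0)=0$.
\end{itemize}
We use these assumptions through the feedback theorem of Weiss \cite{Wei}; see
\cite[Chapter 7]{Sta} for Banach spaces and \cite[Section 4]{HMR} for the
boundary form.

\begin{theorem}\label{back}
The operator $A_{G,M}=A_m|_{\ker(G-M)}$ generates a $C_0$-semigroup $S$. A point
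$\mu\in\rho(A)$ lies in $\rho(A_{G,M})$ if and only if $I-MD_\mu$ is invertible.
There is an $L^p$-admissible control operator $\widetilde B$ for $S$ such that,
at these points,
\[
N_\mu:=D_\mu(I-MD_\mu)^{-1}=R(\mu,(A_{G,M})_{-1})\widetilde B .
\]
\end{theorem}

Write $R_\mu=R(\mu,A_{G,M})$. By admissibility,
$\Phi_tg=\int_0^tS_{-1}(t-s)\widetilde Bg(s)\,ds$ is a continuous $X$-valued
function of $t$, and there are $C,\omega_0>0$ with
\[
\|S(t)\|\le Ce^{\omega_0t},\qquad \|\Phi_tg\|\le Ce^{\omega_0t}\|g\|_{L^p}.
\]
We take $\omega_0$ above the growth bound of $A$ as well. The mild solution of
$\dot\varrho=A_m\varrho+f$, $G\varrho=M\varrho+g$, $\varrho(0)=\varrho_0$ and its
Laplace transform are
\begin{equation}\label{free}
\varrho(t)=S(t)\varrho_0+\Phi_tg+(S*f)(t),\qquad
\hat\varrho(\mu)=R_\mu\big(\varrho_0+\hat f(\mu)\big)+N_\mu\hat g(\mu).
\end{equation}

\section{Well-posedness of the neutral boundary value problem}\label{s3}

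The abstract system is
\begin{equation}\label{sys}
\begin{cases}
\dot\varrho(t)=A_m\varrho(t)+Lz_t+B_0u(t)+B_1u_t,\\
G\varrho(t)=M\varrho(t)+Kv(t),\\
z(t)=\varrho(t)+Dz_t+K_0u(t)+K_1u_t,\\
\varrho(0)=\varrho_0,\quad z_0=\varphi,\quad u_0=\psi .
\end{cases}
\end{equation}
Here $K\in\mathcal L(U,\partial X)$ and $B_0,K_0\in\mathcal L(U,X)$. The delay
operators are Riemann--Stieltjes integrals,
\[
Df=\int_{-r}^0d\eta(\theta)f(\theta),\qquad Lf=\int_{-r}^0d\gamma(\theta)f(\theta),
\]
with $\mathcal L(X)$-valued kernels, and likewise $B_1,K_1$ with
$\mathcal L(U,X)$-valued kernels. All four kernels have bounded variation, and
their variation on $[-\delta,0]$ tends to zero with $\delta$. The state is
\[
\zeta(t)=(\varrho(t),z_t,u_t)\in\mathcal X:=X\times L^p([-r,0],X)\times L^p([-r,0],U).
\]
A \emph{control} is a pair $w=(v,u)\in L^p([0,\infty),U^2)$. Since only its
values up to the present time matter, we take it to have compact support.

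Let $L^p_\omega$ be the space with norm $\|e^{-\omega\,\cdot}f\|_{L^p}$, and put
$(e_\mu x)(\theta)=e^{\mu\theta}x$. With $|\eta|$ the variation measure of
$\eta$, set
\[
\kappa_\eta(\omega)=\int_{[-r,0]}e^{\omega\theta}\,d|\eta|(\theta).
\]
As $|\eta|$ has no mass at zero, $\kappa_\eta(\omega)\to0$ when $\omega\to\infty$.

\begin{lemma}\label{delay}
The map $y\mapsto(Dy_t)_{t\ge0}$ extends from continuous functions of compact
support to an operator $L^p_\omega([-r,\infty),X)\to L^p_\omega([0,\infty),X)$
of norm at most $\kappa_\eta(\omega)$. The same holds with $\infty$ replaced by
any $\tau>0$. For $\re\mu>\omega$, the Laplace transform $f$ of $t\mapsto y_t$
satisfies
\[
f\in W^{1,p}([-r,0],X),\qquad \mu f-f'=y_0,\qquad f(0)=\hat y(\mu),
\]
and the transform of $t\mapsto Dy_t$ is $Df$. The analogous statements hold for
$L,B_1,K_1$.
\end{lemma}

\begin{proof}
For continuous $y$ we have
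\[
e^{-\omega t}\|Dy_t\|\le
\int e^{\omega\theta}\,\|e^{-\omega(t+\theta)}y(t+\theta)\|\,d|\eta|(\theta),
\]
and Minkowski's inequality gives the bound. The properties of $f$ are read off
from
\[
f(\theta)=\int_0^\infty e^{-\mu t}y(t+\theta)\,dt
=e^{\mu\theta}\int_\theta^\infty e^{-\mu s}y(s)\,ds .
\]
For continuous $y$ of compact support, the bounded operator
$D:C([-r,0],X)\to X$ commutes with the Laplace integral. The general case follows
by density, because $y\mapsto f$ is bounded from $L^p_\omega$ to $C([-r,0],X)$.
\end{proof}

Delay terms are understood in this sense from now on. A \emph{mild solution} of
\eqref{sys} is a function $z\in L^p_{\rm loc}([-r,\infty),X)$ with $z_0=\varphi$
that satisfies the third line of \eqref{sys} almost everywhere, where $\varrho$
is given by \eqref{free} with $f(t)=Lz_t+B_0u(t)+B_1u_t$ and $g=Kv$.

Fix $\omega>\omega_0$ so large that
\begin{equation}\label{small}
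\kappa:=\kappa_\eta(\omega)+\frac{C\kappa_\gamma(\omega)}{\omega-\omega_0}<1 .
\end{equation}
For $\re\mu>\omega$ we have $\|De_\mu+R_\mu Le_\mu\|\le\kappa$, so the inverse
\[
\Xi(\mu)=(I-De_\mu-R_\mu Le_\mu)^{-1}
\]
exists.

\begin{theorem}\label{wp}
\begin{itemize}
\item[(a)] For every $\zeta(0)=(\varrho_0,\varphi,\psi)\in\mathcal X$ and every
control $w$, system \eqref{sys} has exactly one mild solution. It lies in
$L^p_\omega$, its state is continuous, and
$\|\zeta(t)\|\le C'e^{\omega t}(\|\zeta(0)\|+\|w\|_{L^p})$.
\item[(b)] For $\re\mu>\omega$, the transform $(x,f,g)=\hat\zeta(\mu)$ satisfies
\begin{equation}\label{lap}
\begin{gathered}
x=R_\mu(\varrho_0+Lf+B_0\hat u+B_1g)+N_\mu K\hat v,\qquad
\mu f-f'=\varphi,\qquad \mu g-g'=\psi,\\
\hat z=f(0)=x+Df+K_0\hat u+K_1g,\qquad g(0)=\hat u .
\end{gathered}
\end{equation}
\item[(c)] For $w=0$, the maps $\zeta(0)\mapsto\zeta(t)$ form a $C_0$-semigroup
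with generator
\begin{gather*}
\fA(x,f,g)=(A_mx+Lf+B_1g,\ f',\ g'),\\
\dom\fA=\{(x,f,g)\in Z\times W^{1,p}\times W^{1,p}:
Gx=Mx,\ f(0)=x+Df+K_1g,\ g(0)=0\}.
\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $y$ equal $z$ on $[0,\infty)$ and $0$ on $[-r,0)$. Substituting
\eqref{free} into the third line of \eqref{sys} gives
\[
y=\mathcal Vy+y^{\rm data},\qquad
(\mathcal Vy)(t)=Dy_t+\int_0^tS(t-s)Ly_s\,ds,
\]
where $y^{\rm data}\in L^p_\omega$ depends linearly and boundedly on
$(\zeta(0),w)$. By Lemma~\ref{delay} and Young's inequality,
$\|\mathcal V\|\le\kappa<1$ on $L^p_\omega$, both over $[0,\infty)$ and over each
$[0,\tau]$. So $y=(I-\mathcal V)^{-1}y^{\rm data}$ is the only locally $L^p$
solution. Continuity and the estimate follow from \eqref{free} and H\"older's
inequality for $\varrho$. For $z_t$ and $u_t$ they follow from continuity of
translation and $\|z_t\|_{L^p}\le e^{\omega t}\|z\|_{L^p_\omega}$.

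(b) Transform the equations, using \eqref{free} and Lemma~\ref{delay}.

(c) The equations are invariant under time translation, so (a) yields a
$C_0$-semigroup. Its resolvent at $\mu$ is $\zeta(0)\mapsto\hat\zeta(\mu)$. With
$w=0$, \eqref{lap} says that $\hat\zeta(\mu)\in\dom\fA$ and
$(\mu-\fA)\hat\zeta(\mu)=\zeta(0)$. Hence $\fA$ extends the generator, and
equality follows once $\mu-\fA$ is injective. An element of its kernel has
$g=0$, $f=e_\mu f(0)$ and $x=R_\mu Lf$. The condition $f(0)=x+Df$ then reads
$\Xi(\mu)^{-1}f(0)=0$, so the element is zero.
\end{proof}

The identities \eqref{lap} are the Laplace transform of the boundary control
problem on $\mathcal X$ by which \cite{EH} defines the state. They have only one
solution, by the injectivity just proved, so the two notions of state agree.

\section{Frequency domain criteria for approximate controllability}\label{s4}

\subsection{General control spaces}

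In this section $\zeta(0)=0$. Let $\mathcal R$ be the set of all states
$\zeta(t)$, over all controls and all $t\ge0$. It is a subspace, because a state
reached at one time is reached at any later time by delaying the control.

\begin{definition}
Let $\mathfrak X$ be $X$, $L^p([-r,0],X)$ or $X\times L^p([-r,0],X)$. System
\eqref{sys} is \emph{$\mathfrak X$-approximately controllable} if the projection
of $\mathcal R$ on, respectively, the first, the second or the first two
components is dense in $\mathfrak X$. The \emph{value $z(t)$ is approximately
controllable} if the values taken by the solutions $z$ that are continuous on
$[-r,\infty)$ form a dense subspace of $X$.
\end{definition}

For $h\ge r$ we may extend the kernels by constants to $[-h,0]$ without changing
the solutions. This defines $L^p([-h,0],X)$-approximate controllability, and
everything below remains valid with $h$ in place of $r$.

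Let $\Omega_0$ be the open set of $\mu\in\rho(A)$ at which $N_\mu$ and $\Xi(\mu)$
exist, and let $\Omega$ be its component containing $\{\re\mu>\omega\}$. On
$\Omega_0$ define holomorphic functions with values in $\mathcal L(U^2,X)$ by
\begin{align*}
H(\mu)(v,u)&=\Xi(\mu)\big[N_\mu Kv+R_\mu(B_0+B_1e_\mu)u+(K_0+K_1e_\mu)u\big],\\
J(\mu)(v,u)&=N_\mu Kv+R_\mu(B_0+B_1e_\mu)u+R_\mu Le_\mu H(\mu)(v,u).
\end{align*}

\begin{theorem}\label{freq}
Let $\Sigma\subset\Omega$ have an accumulation point in $\Omega$. Then
$\overline{\mathcal R}$ is the closed span of the vectors
\[
\Theta(\mu)w:=\big(J(\mu)w,\ e_\mu H(\mu)w,\ e_\mu u\big),\qquad
\mu\in\Sigma,\quad w=(v,u)\in U^2 .
\]
Moreover:
\begin{itemize}
\item[(i)] System \eqref{sys} is $X\times L^p([-r,0],X)$-approximately
controllable if and only if the only pair
$(x',\phi)\in X'\times L^p([-r,0],X)'$ with
\[
\langle J(\mu)w,x'\rangle+\langle e_\mu H(\mu)w,\phi\rangle=0
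\qquad\text{for all }\mu\in\Sigma,\ w\in U^2
\]
is $(0,0)$. The same test restricted to $\phi=0$, or to $x'=0$, characterizes
$X$- or $L^p([-r,0],X)$-approximate controllability, respectively.
\item[(ii)] The value $z(t)$ is approximately controllable if and only if the
only $x'\in X'$ with $\langle H(\mu)w,x'\rangle=0$ for all $\mu\in\Sigma$ and
$w\in U^2$ is $0$.
\end{itemize}
\end{theorem}

\begin{proof}
With zero initial data, \eqref{lap} gives $f=e_\mu\hat z$ and $g=e_\mu\hat u$.
Inserting the formula for $x$ in the one for $\hat z$, we obtain
\begin{equation}\label{tf}
\hat z(\mu)=H(\mu)\hat w(\mu),\qquad \hat\zeta(\mu)=\Theta(\mu)\hat w(\mu),
\qquad \re\mu>\omega .
\end{equation}
For each such $\mu$, the vector $\hat w(\mu)$ can be any element of $U^2$: take
$w$ constant on $[0,1]$ and zero afterwards. By uniqueness of Laplace transforms,
$\ell\in\mathcal X'$ therefore vanishes on $\mathcal R$ if and only if
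$\ell\circ\Theta(\mu)=0$ for $\re\mu>\omega$. By the identity theorem this is
equivalent to $\ell\circ\Theta(\mu)=0$ on $\Sigma$. The Hahn--Banach theorem now
gives the description of $\overline{\mathcal R}$ and, with $\ell=(x',\phi,0)$,
assertion (i).

In the same way, $x'\circ H(\mu)=0$ on $\Sigma$ if and only if $x'\circ z=0$
almost everywhere for every solution $z$. It suffices to test continuous
solutions. Indeed, by \eqref{tf} the control $\int_{t-1}^tw(s)\,ds$ produces the
continuous solution $\int_{t-1}^tz(s)\,ds$, with $w,z$ extended by zero. This
averaging multiplies transforms by $(1-e^{-\mu})/\mu\ne0$. Assertion (ii)
follows.
\end{proof}

\begin{remark}
In the notation of \cite{EH}, $\Gamma(\mu)=e_\mu\Xi(\mu)$ and
$R(\mu,A_{G,M})BK=N_\mu K$. After these substitutions, the two vectors in
\cite[Theorem 4.1(b)]{EH} are $J(\mu)w$ and $e_\mu H(\mu)w$, and the vector in
\cite[Theorem 4.2]{EH} is $H(\mu)w$. The further condition $1\in\rho(De_\mu)$
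imposed there holds for $\re\mu>\omega$, so it may be included in the choice of
$\Sigma$. For reflexive $X$, the functional $\phi$ is an element of
$L^{p/(p-1)}([-r,0],X')$.
\end{remark}

\begin{corollary}\label{dense}
If $H(\mu)$ has dense range for every $\mu\in\Sigma$, then \eqref{sys} is
$L^p([-h,0],X)$-approximately controllable for every $h\ge r$.
\end{corollary}

\begin{proof}
Suppose that $\phi$ annihilates all $e_\mu H(\mu)w$. For each $x\in X$, the
entire function $\mu\mapsto\langle e_\mu x,\phi\rangle$ vanishes on $\Sigma$,
hence identically. Differentiating at $\mu=0$ shows that $\phi$ annihilates all
$X$-valued polynomials, which are dense. So $\phi=0$, and
Theorem~\ref{freq}(i) applies.
\end{proof}

\subsection{The rank condition for finite-dimensional controls}

Let $U=\C^n$, with standard basis $\eps_1,\dots,\eps_n$. For $\mu\in\Omega_0$
put
\[
a_l=H(\mu)(\eps_l,0),\qquad b_i=H(\mu)(0,\eps_i).
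\]
Let $d_l$ be the dimension of the annihilator $a_l^\perp\subset X'$, and let
$(\phi_l^j)_j$ be a basis of it. The rank condition of \cite{EH} is
\begin{equation}\label{rank}
\rank\big(\langle b_i,\phi_l^j\rangle\big)_{1\le i\le n,\ 1\le j\le d_l}=d_l
\qquad\text{for }l=1,\dots,n .
\end{equation}
It fails if some $d_l$ is infinite. We use all $n$ rows, as in
\cite[Section 5]{EH}. The display in \cite[Theorem 4.3]{EH} stops at row $l$.
That is a stronger requirement, so part (a) below covers it too.

\begin{theorem}\label{main}
Let $U=\C^n$ and $h\ge r$.
\begin{itemize}
\item[(a)] If \eqref{rank} holds at some $\mu\in\Omega_0$, then \eqref{sys} is
$L^p([-h,0],X)$-approximately controllable.
\item[(b)] If $h>(2n+1)r$, the converse is true.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that \eqref{rank} holds if and only if $H(\mu)$ is onto. The $l$th
condition says that no nonzero functional annihilates $a_l,b_1,\dots,b_n$, that
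is, these vectors span $X$. So \eqref{rank} implies surjectivity. Conversely, if
$H(\mu)$ is onto, then $\dim X<\infty$. The dense subspace $\ker G$ is then all
of $X$, and $\partial X=\{0\}$ by (A2). Hence $a_l=0$ and the $b_i$ span $X$.

(a) Since $\dim X<\infty$, the set $\Omega_0$ is obtained from the connected set
$\rho(A)$ by removing the zeros of a nonzero holomorphic determinant. Thus
$\Omega_0=\Omega$. Surjectivity of $H$ persists on a disc $\Sigma$ around $\mu$,
and Corollary~\ref{dense} applies.

(b) Suppose that $H(\mu)$ is never onto. Let $k\le2n$ be the largest rank of $H$
on $\{\re\mu>\omega\}$, attained at $\lambda$. Choose $x_0\in X$ and
$w_1,\dots,w_k\in U^2$ such that $x_0,H(\lambda)w_1,\dots,H(\lambda)w_k$ are
linearly independent.

Put $E(\mu)=I+(\mu-\lambda)R_\lambda$. The resolvent identity gives
$E(\mu)R_\mu=R_\lambda$ and $E(\mu)N_\mu=N_\lambda$. Therefore
$P(\mu)H(\mu)=Q(\mu)$ for $\re\mu>\omega$, where
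\begin{align*}
P(\mu)&=E(\mu)(I-De_\mu)-R_\lambda Le_\mu,\\
Q(\mu)(v,u)&=N_\lambda Kv+R_\lambda(B_0+B_1e_\mu)u+E(\mu)(K_0+K_1e_\mu)u .
\end{align*}
Both functions are entire and bounded by a constant times
$(1+|\mu|)\max(1,e^{-r\re\mu})$. Since $P(\lambda)=\Xi(\lambda)^{-1}$ is
invertible, there is $\pi\in\mathcal L(X,\C^{k+1})$ such that $\pi P(\lambda)$
maps our $k+1$ independent vectors to the standard basis.

Let $\delta=(h-(k+1)r)/(k+3)>0$ and define an entire function $F:\C\to X'$ by
\[
\langle x,F(\mu)\rangle=\Big(\frac{1-e^{-\delta\mu}}{\mu}\Big)^{k+3}
\det\big(\pi P(\mu)x,\ \pi Q(\mu)w_1,\dots,\pi Q(\mu)w_k\big).
\]
Then $\langle x_0,F(\lambda)\rangle\ne0$. For $\re\mu>\omega$, the functional
$F(\mu)$ annihilates the range of $H(\mu)$, because any $k+1$ vectors in that
range are dependent. Finally,
\[
\|F(\mu)\|\le C''(1+|\mu|)^{-2}\max(1,e^{-h\re\mu}).
\]
We conclude by the Paley--Wiener argument. The function
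$\phi(\theta)=\frac1{2\pi}\int_{\mathbb R}e^{-is\theta}F(is)\,ds$ is continuous.
Moving the line of integration to the right shows that it vanishes for
$\theta>0$, and moving it to the left that it vanishes for $\theta<-h$. By
Fourier inversion and the identity theorem,
$F(\mu)=\int_{-h}^0e^{\mu\theta}\phi(\theta)\,d\theta$ for all $\mu$. So $\phi$
defines a nonzero functional on $L^p([-h,0],X)$ with
\[
\langle e_\mu H(\mu)w,\phi\rangle=\langle H(\mu)w,F(\mu)\rangle=0
\qquad(\re\mu>\omega,\ w\in U^2).
\]
By Theorem~\ref{freq}(i), the system is not $L^p([-h,0],X)$-approximately
controllable.
\end{proof}

The following examples justify our departures from \cite{EH}. In all of them
$r=1$, $\partial X=\{0\}$ and $A_m$ is bounded, so (A1)--(A3) hold trivially.
Superscripts denote coordinates, and $(\eps_j)$ is now the standard basis of $X$.

\begin{example}\label{chain}
Let $U=\C$ and let $X$ be $\C^2$ or $\ell^2(\mathbb N_0)$, with coordinates
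numbered from $0$. Consider
\[
\varrho=z,\qquad \dot z^0(t)=u(t),\qquad \dot z^j(t)=z^{j-1}(t-1)\quad(j\ge1).
\]
Fix an index $k$ and a smooth scalar function $f$ on $[-1,0]$ that vanishes near
$-1$ and is constant near $0$. Let $y(t)=f(t-k-1)$ on $[k,k+1]$, extended by
constants to $\mathbb R$. Up to time $k+1$, the control $u(t)=y^{(k+1)}(t+k)$
produces
\[
z^j(t)=y^{(k-j)}(t+k-j)\quad(j\le k),\qquad z^j(t)=0\quad(j>k).
\]
Thus $(\varrho(k+1),z_{k+1})=(f(0)\eps_k,f\eps_k)$. These pairs span a dense
subspace, so the system is $X\times L^p([-1,0],X)$-approximately controllable.

However, $H(\mu)$ has rank one, so \eqref{rank} fails at every $\mu$. This
refutes \cite[Theorem 4.3]{EH}, wherever the quantifier over $\mu$ is placed. It
also refutes \cite[Theorem 4.2]{EH} if that criterion is required at each $\mu$
separately.

For $X=\ell^2(\mathbb N_0)$, only the coordinates $j\le t$ can be nonzero at time
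$t$, so no single time suffices. Nor is $\mathcal R$ dense in $\mathcal X$, since
$(z_t^0)'=u_t$ is a closed constraint. The last sentence of
\cite[Theorem 4.1]{EH} therefore fails in either reading.
\end{example}

\begin{example}\label{double}
For $\varrho=z$, $\dot z^0=u$, $\dot z^1=z^0$ in $\C^2$, we have
$H(\mu)(v,u)=(u/\mu,u/\mu^2)$. The criterion in Theorem~\ref{freq}(ii) holds. Yet
all histories lie in the proper closed subspace $\{f:(f^1)'=f^0\}$ of
$L^p([-1,0],\C^2)$.
\end{example}

\begin{example}\label{comp}
Let $p=2$, $X=\ell^2(\mathbb Z)$, $T\eps_j=\eps_{j+1}$, $U=\C^2$, and
\[
\dot\varrho=T\varrho+u^1\eps_0,\qquad z(t)=\varrho(t)+Tz(t-1)+u^2(t)\eps_0 .
\]
No coordinate of negative index is ever reached. Here
$\Omega_0=\{\mu:|\mu|\ne1,\ \re\mu\ne0\}$. Suppose that $(x',\phi)$ satisfies the
identity in Theorem~\ref{freq}(i) on all of $\Omega_0$. Taking $u=(0,1)$ and
expanding $(I-e^{-\mu}T)^{-1}$ gives
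\[
\sum_{j\in\mathcal J}\int_{-1}^0e^{\mu(\theta-j)}\phi^j(\theta)\,d\theta=0,
\]
with $\mathcal J=\{j\ge0\}$ for $\re\mu>0$ and $\mathcal J=\{j<0\}$ for
$\re\mu<0$. Uniqueness of Laplace transforms yields $\phi=0$. Taking $u=(1,0)$
and expanding $R(\mu,T)\eps_0$ outside and inside the unit circle then yields
$x'=0$. So $\Omega$ cannot be replaced by $\Omega_0$ in Theorem~\ref{freq}.
\end{example}

\section{Application: transport networks with state and input delays}\label{s5}

In \eqref{net}, let $c$ and $q$ be bounded measurable diagonal matrices, the
entries $c^j$ being positive and bounded away from zero. Let $D,L,K_1$ be as in
Section~\ref{s3}, and let $u,v$ take values in $\C^n$, adding idle components if
necessary. Take
\[
X=L^p([0,1],\C^m),\qquad Z=W^{1,p}([0,1],\C^m),\qquad \partial X=\C^m,
\]
with $A_mf=cf'+qf$, $Gf=f(1)$ and $Mf=Wf(0)$. Then (A2) is clear. Integration
along characteristics gives (A1) and the $L^p$-well-posedness in (A3). A signal
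needs time $\int_0^1dx/c^j(x)>0$ to cross edge $j$, so $\mathbb F_\tau=0$ for
small $\tau$. This gives the rest of (A3).

\begin{corollary}
Under these assumptions, \eqref{net} is well posed, and Theorem~\ref{freq}
characterizes its approximate controllability. For $h>(2n+1)r$ it is never
$L^p([-h,0],X)$-approximately controllable.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{wp}, \ref{freq} and \ref{main}(b). Condition \eqref{rank}
fails because $\dim X=\infty$.
\end{proof}

Thus no network satisfies the rank condition, although histories of length $r$
may well be approximately controllable. Take a single loop, $p=2$, $L=K_1=0$, and
an orthonormal basis $(\eps_j)_{j\ge0}$ of $X$ with $\eps_0\equiv1$. Put
$K_0u=u\eps_0$ and $Df=Tf(-r)$, where $T\eps_j=\eps_{j+1}$. If $v=0$ and $u$ is
supported in $[0,r]$, then $\varrho=0$ and $z_{(j+1)r}=u(r+\cdot)\eps_j$. These
histories span a dense subspace of $L^2([-r,0],X)$. For networks, the test to use
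is therefore Theorem~\ref{freq}.

\end{document}
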